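\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Bounds on Exponential Redundancy in Terms of Entropy,\\ Sharp at High Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exponential-average length of an optimal binary prefix code exceeds the matching R\'enyi entropy by less than one bit. Known refinements of this bound use the probability of an input symbol. We ask how large the gap can be when the entropy itself is given. For each base $a>1$ and every sufficiently large integer $n$, we find the exact worst case over sources of entropy at least $\log_2 n$. It is approached by a uniform source with one extra symbol of vanishing probability. We also find the worst case at entropy exactly $h$, to within $o(2^{-h})$. It tends to an explicit constant below one, and knowing the probability of a symbol of unspecified rank does not lower this limit. For $a=2$ we give a closed-form bound that holds for every source and is tight at infinitely many entropies. The same argument shows that ordinary Huffman redundancy is at most $0.0861+\sum_i p_i^2$, which strengthens Gallager's bound.
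\end{abstract}

\section{Introduction}

Rounding ideal codeword lengths to integers costs less than one bit. Shannon showed this for expected length, and Campbell \cite{Camp} extended it to exponential averages. Let $p_1\ge p_2\ge\cdots>0$ be the probabilities of a finite source with at least two items, let $l_i$ be the lengths of a binary prefix code, and write $\lg$ for $\log_2$. For a base $a>1/2$, put $d\triangleq\lg a$, $s\triangleq1+d$, $\alpha\triangleq1/s$, and
$$L_a\triangleq\log_a\sum_i p_ia^{l_i},\qquad H_\alpha(p)\triangleq\frac1{1-\alpha}\lg\sum_i p_i^\alpha .$$
At $a=1$ these are read as expected length and Shannon entropy. The redundancy of an optimal code,
$$R_a(p)\triangleq L_a^{\rm opt}(p)-H_\alpha(p),$$
lies in $[0,1)$.

For $a=1$, Gallager \cite{Gall} proved that $R_1(p)\le\sigma+p_1$, where $\sigma\triangleq1-\lg e+\lg\lg e=0.08607\ldots$. Manstetten \cite{Mans} computed tight bounds given $p_1\ge1/127$, and Capocelli and De Santis \cite{CaDe} gave a bound in terms of the shortest codeword length. A known probability of unknown rank is treated in \cite{YeYe,MPK}. For $a>1$, Blumer and McEliece \cite{BlMc} bounded the redundancy by shortening Shannon codewords and by linear programming, and they related their results to Gallager's. They also used the normalized powers
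$$\hat p_i\triangleq p_i^\alpha\,2^{-(1-\alpha)H_\alpha(p)},\qquad\mbox{for which}\qquad L_a-H_\alpha(p)=\frac1d\lg\sum_i\hat p_i^{\,s}2^{dl_i}\quad\mbox{and}\quad H_s(\hat p)=H_\alpha(p).$$
With this reduction, Baer \cite{Baer}, improving on \cite{BaerJ}, obtained bounds of the form
\begin{equation}
R_a(p)\le\omega(\hat p_j),\qquad j\mbox{ arbitrary}.
\label{form}
\end{equation}

To evaluate (\ref{form}) one needs both $p_j$ and $H_\alpha(p)$, but they enter only through the single number $\hat p_j$. For $a>1$ this loses much of the information. The source $\hat p=(1-x,x)$ forces $\omega(x)\ge1+\frac sd\lg(1-x)$, while $\hat p_j\le2^{-(1-\alpha)H_\alpha(p)}$ always holds. So every bound of the form (\ref{form}), however well $\omega$ is chosen, returns to a full bit as the entropy grows.

We determine how much better one can do at high entropy with the same data. Let
$$\rho_a(h)\triangleq\sup\{R_a(p):H_\alpha(p)=h\},$$
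and for $a>1$ define
\begin{equation}
\gamma\triangleq\frac{a-1}{2a-1},\qquad\xi\triangleq\frac{2s\gamma}{d},\qquad K\triangleq\frac{2a-1}{s\,\xi^d},\qquad\sigma_a\triangleq\log_aK .
\label{const}
\end{equation}
Here $K$ is a generalized Kantorovich constant and $\sigma_a<1$ is the analogue of $\sigma$. For example, $\sigma_2=\lg(9/8)\approx0.170$.

Applying Gallager's chord argument to the code of Blumer and McEliece gives $\rho_a(h)\le\sigma_a+O(2^{-(1-\alpha)h})$. We claim no novelty for that step or for the constant $\sigma_a$. Our main result, Theorem~\ref{main}, shows that $\rho_a(h)-\sigma_a$ has the much smaller order $2^{-h}$ and finds it to within $o(2^{-h})$. It also solves the extremal problem exactly under the constraint $H_\alpha(p)\ge\lg n$, for all sufficiently large integers $n$. Theorem~\ref{all} removes the restriction to high entropy from the closed-form bound when $a=2$. For $a=1$, it replaces $p_1$ in Gallager's bound by $\sum_ip_i^2\le p_1$.

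\section{Applications}

\subsection{$d>0$ ($a>1$)}

This range arises in minimizing the probability of buffer overflow \cite{Humb} and in coding for a source known only up to a relative entropy constraint \cite{ReCh}. It also describes retransmission \cite{BaerJ}: if each bit gets through with probability $1/a$ and a failed codeword must be resent in full, the expected number of attempts is $a^{L_a}$. Campbell's theorem locates the optimum of this number within a factor of $a$. At high entropy the correct factor is $K$, which for $a=2$ is $9/8$. Block coding of a memoryless source leads to this regime, since entropy grows linearly with block length.

\subsection{$d\le0$ ($a\le1$)}
\label{neg}

For $1/2<a\le1$, entropy alone gives no improvement: $\rho_a(h)=1$ for every $h>0$. The familiar example for $a=1$ covers the whole range. Take $\hat p=(1-\epsilon,\epsilon v)$, where $v$ is a probability vector and $\epsilon$ is small. Because $s\le1$, spreading $v$ over enough items raises $H_s(\hat p)$ continuously from near $0$ to $h$. The first item needs at least one bit. For $d<0$, H\"older's inequality then gives $R_a\ge\frac1d\lg(2^d+\epsilon^s)$. For $d=0$, the log-sum inequality gives $R_1\ge(1-\epsilon)\lg(2-2\epsilon)+\epsilon\lg\epsilon$. Both tend to $1$ as $\epsilon\downarrow0$.

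\section{Bounds}

From here on $a\ge1$, and constants in asymptotic notation depend only on $a$.

For $a>1$ and $T>0$, the chord of $A\mapsto A^s$ over $[T/2,T]$ is the line
$$\ell_T(A)\triangleq\frac{2a-1}{a}\,T^d(A-\gamma T).$$
For fixed $A>0$ this is largest at $T=2A/\xi$, where it equals $KA^s$. Let $\Psi\triangleq\max_{k\in\mathbb Z}\ell_{2^k}$, the piecewise linear interpolant of $A^s$ at the powers of two. Our results are stated in terms of
\begin{equation}
F(\nu)\triangleq\frac{\Psi(\nu+\gamma)}{\nu^s}=\frac{a^k\left[(2a-1)\nu-(a-1)(2^{k+1}-1)\right]}{\nu^s},\qquad k=\lfloor\lg(\nu+\gamma)\rfloor .
\label{F}
\end{equation}

The ratio $\psi(A)\triangleq\Psi(A)/A^s$ satisfies $\psi(2A)=\psi(A)$, and
\begin{equation}
(\ln\psi)'(A)=\frac{d\,(\xi-A)}{A(A-2\gamma)}\qquad(1<A<2).
\label{psi}
\end{equation}
Thus $\xi\in(1,2)$, and on $[1,2]$ the function $\psi$ has a unique, nondegenerate maximum $K$ at $\xi$. Since $\Psi(A)\le aA$ on this interval, $K<a$. We also have
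\begin{equation}
F(\nu)=\psi(\nu+\gamma)(1+\gamma/\nu)^s\le K(1+\gamma/\nu)^s,
\label{env}
\end{equation}
with equality at the points $\nu_k\triangleq\xi2^k-\gamma$, $k\ge0$. Hence, for $N\ge1$, the maximum of $F$ on $[N,\infty)$ exceeds $K$ and is attained in $[N,2N+1]$. The maximum over the integers in $[N,\infty)$ also exists and exceeds $K$, because the integer $m$ nearest to $\nu_k$ has $F(m)=K(1-O(m^{-2}))(1+\gamma/m)^s$.

We will need the fact that $F$ is flat wherever it exceeds $K$. For large $\nu$,
\begin{equation}
F(\nu)>K,\quad|\nu'-\nu|\le\sqrt\nu\qquad\Longrightarrow\qquad\frac{F(\nu')}{F(\nu)}=1+O\!\left(|\nu'-\nu|\,\nu^{-3/2}\right).
\label{flat}
\end{equation}
Indeed, $F(\nu)>K$ gives $\psi(\nu+\gamma)\ge K-O(1/\nu)$, so $(\nu+\gamma)2^{-k}=\xi+O(\nu^{-1/2})$ with $k$ as in (\ref{F}). Then (\ref{psi}) and (\ref{env}) give $(\ln F)'=O(\nu^{-3/2})$ throughout the stated range.

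It is convenient to allow unnormalized weights and an arbitrary Kraft budget. Positive weights $x_i$ with sum $M$ represent the source $p_i=x_i^s/\sum_kx_k^s$, for which $\hat p=x/M$. A \textit{code with budget $\kappa>0$} is a vector $q$ of integer powers of two with $\sum_iq_i\le\kappa$. Its \textit{cost} is $\sum_ix_i^sq_i^{-d}$ if $a>1$ and $\sum_ix_i\lg(x_i/q_i)$ if $a=1$. Let $C_\kappa(x)$ be the least cost. Taking $q_i=2^{-l_i}$ shows that $R_1(p)=C_1(p)$ for $a=1$ and that, for $a>1$,
\begin{equation}
a^{R_a(p)}=\frac{C_1(x)}{M^s},\qquad a^{H_\alpha(p)}=\frac{M^s}{\sum_ix_i^s}.
\label{dict}
\end{equation}

Given a \textit{scale} $T>0$, call $r_i\triangleq Tq_i$ the \textit{slot} of item $i$, and put $y_i\triangleq x_i/r_i$. The \textit{waste} and the \textit{excess} of the code are
$$w\triangleq T\kappa-\sum_ir_i\qquad\mbox{and}\qquad E\triangleq w-\sum_ir_i\,\eta(y_i),$$
where
$$\eta(y)\triangleq\frac{(2a-1)y-ay^s}{a-1}-1\quad(a>1),\qquad\eta(y)\triangleq y-1-y\lg y\quad(a=1).$$
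The function $\eta$ is strictly concave and vanishes at $1/2$ and $1$. The budget constraint says that $w\ge0$.

The following theorem collects our tools. The code in its third part is that of \cite{BlMc}, which reappears in \cite{DrSz}. Sources like those in its fourth part are used in \cite{BaerJ} for maximum pointwise redundancy.

\begin{theorem}
\label{tools}
Let $a\ge1$, and fix weights $x$ and a budget $\kappa$.
\begin{enumerate}
\item At any scale $T$, the cost of a code is $\kappa^{-d}\ell_{T\kappa}(M+\gamma E)$ if $a>1$ and $M\lg T+M-T\kappa+E$ if $a=1$. In particular, an optimal code has the least excess at every scale. If some code has $E\le v$ at some scale, where $v\ge0$, then
\begin{equation}
C_\kappa(x)\le\begin{cases}K\kappa^{-d}(M+\gamma v)^s,&a>1,\\ M\lg(M/\kappa)+\sigma M+v,&a=1.\end{cases}
\label{target}
\end{equation}
\item Doubling slot $i$ lowers the excess by $r_iy_i^s$. Halving it raises the excess by $ar_iy_i^s$.
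\item There are a scale and a code, called the \textit{base code}, such that every $y_i\in[1/2,1]$ and some item $j$ has $w<r_j=x_j$.
\item Let $a>1$, and let $x$ consist of $m\ge1$ unit weights and one weight $\epsilon>0$. Then $C_1(x)\ge\Psi(m+\gamma)$, with equality in the limit $\epsilon\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $a>1$ the cost is $T^d\sum_ir_iy_i^s$, and $y^s=\frac{2a-1}{a}[y-\gamma(1+\eta(y))]$. For $a=1$ it is $M\lg T+\sum_ir_iy_i\lg y_i$, and $y\lg y=y-(1+\eta(y))$. Summing gives the two formulas in the first part, and maximizing them over $T$ gives (\ref{target}).

For $a>1$, doubling or halving a slot multiplies its term of the cost by $1/a$ or by $a$, and a unit of excess corresponds to $T^d(a-1)/a$ units of cost. For $a=1$, cost and excess both change by $x_i$. This proves the second part.

For the third, start from $q_i=2^{\lfloor\lg(\kappa x_i/M)\rfloor}$. Repeatedly select an item $j$ with the largest ratio $x_j/q_j$ and double $q_j$, stopping when this would exceed the budget. The ratios stay within a factor of two of one another. At the end, take $T=x_j/q_j$.

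For the fourth, let $2^k\le m<2^{k+1}$. The unit items have Kraft sum strictly below $1$, so we minimize their cost under this constraint. If two of their lengths differ by two or more, moving each a step toward the other lowers both cost and Kraft sum. We may therefore assume that the lengths differ by at most one. They are then all at least $k$, and at most $c=2^{k+1}-m-1$ of them equal $k$. The cost is thus at least $ca^k+(m-c)a^{k+1}=\Psi(m+\gamma)$. The code attaining this value leaves one word of length $k+1$ for the last item.
\end{IEEEproof}

The base code has $E<x_j$. For $a>1$ this already gives the Gallager-type bound
$$R_a(p)\le\sigma_a+\frac sd\lg(1+\gamma\hat p_1),$$
and the fourth part shows that a term of order $\hat p_1$ is needed in such a bound. At entropy $h$, however, $\hat p_1$ can be of order $2^{-(1-\alpha)h}$, which is far larger than $2^{-h}$. The main result rests on showing that the waste left by such large items can be absorbed by small ones.

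\begin{theorem}
\label{main}
For each $a>1$ there is an $h_0$ such that the following hold.
\begin{enumerate}
\item For every integer $n\ge2^{h_0}$,
$$\sup\{R_a(p):H_\alpha(p)\ge\lg n\}=\max_{m\in\mathbb Z,\ m\ge n}\log_aF(m).$$
The supremum is approached by $m$ equiprobable items together with one item of vanishing probability.
\item For every real $h\ge h_0$,
\begin{equation}
\rho_a(h)\le\Omega_a(h)\triangleq\max_{\nu\ge2^h}\log_aF(\nu)\le\sigma_a+\frac sd\lg\left(1+\gamma2^{-h}\right).
\label{closed}
\end{equation}
Moreover, $\rho_a(h)=\Omega_a(h)-o(2^{-h})$ as $h\to\infty$.
\item The supremum of $R_a(p)$ over sources that have entropy $h\ge h_0$ and contain an item of probability $\pi$ is $\sigma_a+O(2^{-(1-\alpha)h})$, uniformly in $\pi\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}

\subsubsection{Lower bounds}

For $\epsilon<1$, the weights in Theorem~\ref{tools}.4 have entropy above $\lg m$, by (\ref{dict}). Their redundancy tends to $\log_aF(m)$ as $\epsilon\downarrow0$. This gives the lower bound in the first part.

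For the second part we must reach a prescribed entropy exactly. Let $N=2^h$, let $\nu\in[N,2N+1]$ attain $\Omega_a(h)$, and set $m=\lceil\nu+\nu^{1/4}\rceil$. By (\ref{flat}), $F(m)=F(\nu)(1+O(N^{-5/4}))$. Start with $m$ unit weights and one weight $\epsilon=1/N$. Ignoring $\epsilon$ for the moment, we need to raise $\sum_ix_i^s$ by
$$Z\triangleq m^s/N^d-m,\qquad\mbox{where}\qquad dN^{1/4}\le Z=O(N).$$

Fusing $2^k$ unit items into one item of weight $2^k$ leaves $M$ unchanged and raises $\sum_ix_i^s$ by $z_k\triangleq2^{ks}-2^k$. It cannot lower $C_1$, since splitting the fused item's $q$ into $2^k$ equal parts gives a code of the same cost for the original items. Expand $Z$ greedily in the numbers $z_k$, $k\ge1$, leaving a remainder in $[0,z_1)$, and perform the corresponding fusions. The ratios $z_{k+1}/z_k$ are bounded, so each $k$ is used $O(1)$ times. The largest fused weight $X$ is of order $Z^{1/s}$. Thus $X\to\infty$, and only $O(X)=o(m)$ unit items are consumed.

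Now increase one weight $X$ to $X+t$, where $0\le t\le1$, and consider $f(t)\triangleq\sum_ix_i^s-M^s/N^d$. Since $\epsilon^s\le((m+\epsilon)^s-m^s)/N^d=O(\epsilon)$, we have $-O(1)\le f(0)\le0$. Also $f'(t)\ge sX^d-O(1)$. So $f$ vanishes at some $t=o(1)$. By (\ref{dict}), the resulting source has entropy exactly $h$, and
$$a^{R_a}\ge\frac{\Psi(m+\gamma)}{(m+\epsilon+t)^s}=F(\nu)\left(1-o(1/N)\right).$$

\subsubsection{Upper bounds}

Take $x=\hat p$ and $\kappa=1$, so that $M=1$. Write $C=C_1(x)$ and $u=2^{-H_\alpha(p)}$. Then $\sum_ix_i^s=u^d$, so $x_1\le u^{d/s}$, and both $u$ and $x_1$ are small when $h_0$ is large. The maxima of $F$ in the theorem exceed $K$, so we may assume that $C>K$. Fix the scale $T$ of the base code, and let $E^*$ be the least excess at this scale. Since $C=\ell_T(1+\gamma E^*)$ and $\ell_T(1)\le K$, we have $E^*>0$.

We will find a slot size $\tau$ with $E^*<\tau$. We then show that $E^*$ can be close to $\tau$ only if $1/\tau$ is nearly an integer and is not much below $1/u$.

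\textit{Sizes and offsets.} With $r_i$ the slot in the base code, let the \textit{size} $g_i$ be whichever of $r_i/2$ and $r_i$ is nearer to $x_i$. Let $\beta_i\triangleq|x_i-g_i|$ be the \textit{offset}, and put $\beta\triangleq\sum_i\beta_i$. For a set $S$ of items, write $g(S)$ and $\beta(S)$ for the corresponding sums. Consider codes in which each item is either \textit{narrow}, with slot $g_i$, or \textit{wide}, with slot $2g_i$. The base code is one of these.

Let $c_0\triangleq4\eta(3/4)>0$, and let $c_1$ be a Lipschitz constant of $\eta$ on $[0,2]$. By concavity, $r_i\eta(y_i)\ge c_0\beta_i$ for an item in its base state. In either state $|r_i\eta(y_i)|\le c_1\beta_i$, because $\eta(g_i/r_i)=0$. Therefore any such code with waste $w\ge0$ that differs from the base code only within $S$ gives
\begin{equation}
E^*\le w-c_0\beta+(c_0+c_1)\beta(S)\le w+c_1\beta .
\label{flip}
\end{equation}
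Taking $S=\emptyset$ shows that $\beta<x_1/c_0$.

\textit{Moving the pivot.} Call a narrow item $j$ a \textit{pivot} of a code if $0\le w<g_j$. The base code has a pivot of offset zero. Suppose that a code has a pivot $j$ of size $\tau$, and let $Q$ be a set of items of size less than $\tau$. By changing only $j$ and members of $Q$, we can reach
\begin{equation}
\mbox{a code with a pivot in $Q$,}\quad\mbox{or}\quad\mbox{a code with }0\le w<\tau-g(Q).
\label{desc}
\end{equation}
To see this, widen the narrow members of $Q$ one at a time. If one of them does not fit, it is a pivot. Otherwise all of $Q$ becomes wide, and we are done unless the waste is at least $\tau-g(Q)$. In that case widen $j$, which puts the waste in $[-g(Q),0)$. Then narrow members of $Q$ one at a time until the waste is nonnegative. The last one narrowed is a pivot.

Put $\Lambda\triangleq8(c_0+c_1)/c_0$. Suppose that $P$ is a set of items of size less than $\tau$ with $g(P)\ge\Lambda\tau$. Order $P$ by increasing $\beta_i/g_i$, and let $Q$ be the shortest initial segment with $g(Q)\ge\tau$. Then $g(Q)<2\tau$, so
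$$\beta(Q)\le\frac{g(Q)}{g(P)}\,\beta(P)\le\frac{2\beta}{\Lambda}.$$
The second outcome in (\ref{desc}) is impossible for this $Q$, so the pivot moves into $Q$. We call this a \textit{cheap move} into $P$.

We make at most two cheap moves, starting from the base code. First let $P=\{i:g_i\le3u/2\}$. Since $\sum_ix_i(x_i/u)^d=1$, the items with $x_i\le5u/4$ have total weight at least $1-(4/5)^d$. Those of them outside $P$ have $x_i\le5\beta_i$. Hence
$$g(P)\ge1-(4/5)^d-6\beta\ge\Lambda x_1$$
for large $h_0$. If the base pivot is not already in $P$, a cheap move puts it there. Next, if the items of size less than the current pivot size $\tau$ have total size at least $\Lambda\tau$, make a cheap move into that set. Sizes lie in $T2^{\mathbb Z}$, so this second move brings the pivot size down to at most $3u/4$.

Let $\tau$ now denote the final pivot size, and put $G\triangleq g(\{i:g_i<\tau\})$. We have arranged that
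\begin{equation}
\tau\le3u/2,\qquad\mbox{and either}\quad\tau\le u\quad\mbox{or}\quad G<\Lambda\tau .
\label{alt}
\end{equation}
Every changed item is the base pivot or belongs to one of at most two sets $Q$. The changed items thus have total offset at most $4\beta/\Lambda$, and (\ref{flip}) gives $E^*<\tau-c_0\beta/2$. Setting $D\triangleq\tau-E^*$, we obtain $0<D<\tau$ and $\beta=O(D)$.

Finally, apply (\ref{desc}) with $Q=\{i:g_i<\tau\}$. It yields a code of waste less than $\max(\tau/2,\tau-G)$, so the last bound in (\ref{flip}) gives
\begin{equation}
\min(\tau/2,G)\le D+c_1\beta=O(D).
\label{small}
\end{equation}

\textit{Locating $1/\tau$.} Put $\nu\triangleq1/\tau$ and $\delta\triangleq D/\tau\in(0,1)$. By (\ref{alt}), $\nu$ is large. The sizes that are at least $\tau$ are multiples of $\tau$, and their sum is within $G+\beta$ of $1$. So the distance from $1$ to $\tau\mathbb Z$ is at most $\min(\tau/2,G+\beta)=O(D)$. If $[\nu]$ denotes an integer nearest to $\nu$, this says that
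\begin{equation}
|\nu-[\nu]|=O(\delta).
\label{int}
\end{equation}

If $\tau>u$, then $G=O(D)$ by (\ref{alt}) and (\ref{small}), and
$$1-(u/\tau)^d=\sum_ix_i\left(1-(x_i/\tau)^d\right)\le G+s\beta=O(D).$$
Here an item with $g_i<\tau$ contributes at most $g_i+\beta_i$. An item with $g_i\ge\tau$ contributes a positive amount only if $x_i<\tau$, and then at most $s(\tau-x_i)\le s\beta_i$. It follows that $\tau/u=1+O(D)$. Whether or not $\tau>u$, we therefore have
\begin{equation}
1/u\le\nu+O(\delta).
\label{ent}
\end{equation}

\textit{Comparison with $F$.} The ratio $T/\tau$ is a power of two, and $\Psi$ is convex with $\Psi(0+)=0$. Thus
$$C=\nu^{-s}\,\ell_{T/\tau}(\nu+\gamma-\gamma\delta)\le\nu^{-s}\,\Psi(\nu+\gamma-\gamma\delta)\le F(\nu)\left(1-\frac{\gamma\delta}{\nu+\gamma}\right).$$
In particular $F(\nu)>K$. By (\ref{flat}), moving $\nu$ by $O(\delta)$ changes $F$ by a factor of only $1+O(\delta\nu^{-3/2})$. For large $h_0$, it follows that $C\le F(\nu')$ for any $\nu'=\nu+O(\delta)$. By (\ref{int}) and (\ref{ent}), both
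$$\nu'=\max\left([\nu],\lfloor1/u\rfloor\right)\qquad\mbox{and}\qquad\nu'=\max(\nu,1/u)$$
are of this kind. The first choice proves the upper bound in the first part. The second, together with (\ref{env}), proves (\ref{closed}).

\subsubsection{A known probability}

The upper bound follows from (\ref{closed}). For the lower bound, take $p=(\pi,(1-\pi)p')$, up to ordering. This source has entropy $h$ exactly when $p'$ has the entropy $h'$ given by
$$2^{(1-\alpha)h'}=\frac{2^{(1-\alpha)h}-\pi^\alpha}{(1-\pi)^\alpha}.$$
For large $h$ we have $h'\ge h-1$, whatever the value of $\pi$. The known item has $\hat p$-weight at most $2^{-(1-\alpha)h}$, and deleting it can only lower the cost. Hence
$$R_a(p)\ge R_a(p')+\frac sd\lg\left(1-2^{-(1-\alpha)h}\right).$$
By the second part, the supremum of $R_a(p')$ is $\rho_a(h')=\sigma_a+O(2^{-h})$.
\end{IEEEproof}

The function $\Omega_a$ resembles a staircase with one step per bit of entropy, because $F$ exceeds $K$ only within $O(\sqrt{\nu_k})$ of the points $\nu_k$. Consequently $2^h(\rho_a(h)-\sigma_a)$ does not converge. Its upper limit is $s\gamma/\ln a$, approached along $h=\lg\nu_k$, and its lower limit is half of that. In particular, neither $\sigma_a$ nor $\gamma$ can be reduced in the last expression of (\ref{closed}).

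We have not computed $h_0$. It must tend to infinity as $a\downarrow1$, since a source from Section~\ref{neg} with high Shannon entropy and redundancy near $1$ keeps both properties for $a$ near $1$. So the closed form in (\ref{closed}) cannot hold at all entropies for all bases. It does hold at all entropies for $a=2$, by a proof that also applies to the linear objective. We leave the other bases open.

\begin{theorem}
\label{all}
Every source satisfies
\begin{equation}
R_2(p)\le\lg\frac98+2\lg\left(1+\frac{2^{-H_{1/2}(p)}}{3}\right)
\label{two}
\end{equation}
and
\begin{equation}
R_1(p)\le\sigma+\sum_ip_i^2 .
\label{one}
\end{equation}
For $m$ equiprobable items and one item of vanishing probability, equality is approached in (\ref{two}) whenever $m=(4^k-1)/3$ with $k\ge1$. In the same limit, the two sides of (\ref{one}) differ by $O(m^{-2})$ when $m$ is the integer nearest to $2^k\ln2$.
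\end{theorem}

\begin{IEEEproof}
Let $a\in\{1,2\}$, and now put $u\triangleq\sum_ix_i^2/M$. We prove, by induction on the number of items, that (\ref{target}) holds with $v=u$ for all weights and all budgets. For $a=2$ we have $K=9/8$ and $\gamma=1/3$, so the case $\kappa=M=1$ gives (\ref{two}) and (\ref{one}).

The claim is invariant under scaling the weights. We may thus assume that the base code has $r_j=x_j=1$, so that all slots are powers of two. Let $w<1$ be its waste, let $\Sigma\triangleq\sum_ir_i\eta(y_i)$, and let $E^*$ be the least excess at its scale. Every term of $\Sigma$ is nonnegative, and $E^*\le w-\Sigma$. If $E^*\le u$, we are done by Theorem~\ref{tools}.1. This covers the case of a single item, where $u=1$.

We first show that $E^*>3/4$ implies $E^*\le u$, or equivalently
\begin{equation}
\sum_{i\ne j}x_i(E^*-x_i)\le1-E^* .
\label{stab}
\end{equation}
Note that $w>3/4$ in this case. Items with $r_i\ge2$ have $x_i\ge1$, so their terms in (\ref{stab}) are negative.

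Consider an item $i\ne j$ with $r_i=1$ and weight $x\in[1/2,1]$. Doubling slot $j$ and halving slot $i$ respects the budget. Comparing with this code and with the base code, Theorem~\ref{tools}.2 gives
$$E^*\le\min(1,ax^s)-\eta(x).$$
We claim that $x(E^*-x)\le\eta(x)$. For $a=1$ this is clear, since $E^*\le x$. For $a=2$ we have $\eta(x)=(2x-1)(1-x)$. If $2x^2\le1$, then $E^*-x\le(2x-1)^2$ and $x(2x-1)\le1-x$. If $2x^2\ge1$, then $E^*-x\le2(1-x)^2$ and $2x(1-x)\le2x-1$. The claim follows in both cases, so these items contribute at most $\Sigma$ to (\ref{stab}).

It remains to treat $S\triangleq\{i:r_i\le1/2\}$. Suppose that $\sum_Sr_i\ge2(1-w)$. Then some $Q\subseteq S$ has
$$2(1-w)\le\sum_{i\in Q}r_i\le1/2 .$$
Indeed, take $Q=S$ if its slots sum to at most $1/2$. Otherwise add slots in decreasing order; being powers of two, they reach $1/2$ exactly. Put $Y\triangleq\sum_Qr_iy_i^s$. Doubling the slots of $Q$ shows that $E^*\le1-Y$. Halving them and doubling slot $j$ shows that $E^*\le aY$. Both changes respect the budget, so $E^*\le a/(a+1)\le2/3$, a contradiction.

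Hence $\sum_Sr_i<2(1-w)<w$, and all slots of $S$ can be doubled at once. This gives
$$1-E^*\ge(1-w)+\Sigma+\sum_{i\in S}r_iy_i^s\ge\Sigma+\sum_{i\in S}r_i\left(\tfrac12+y_i^s\right)\ge\Sigma+\sum_{i\in S}x_i ,$$
where the last step uses $\frac12+y^s\ge y$ for $s\in\{1,2\}$. An item of $S$ contributes at most $x_i$ to (\ref{stab}), so (\ref{stab}) holds.

The only case left is $u<E^*\le3/4$. Delete item $j$, and let $M'=M-1$ and $u'$ refer to the remaining weights. From $Mu=1+M'u'$ we get
\begin{equation}
M'>\frac13,\qquad u-u'=\frac{1-u}{M'}>\frac1{4M'} .
\label{gain}
\end{equation}
We choose $q_j$ and apply the induction hypothesis to the other items with budget $\kappa-q_j$.

For $a=2$, put $B\triangleq M'+u'/3$ and $A\triangleq1+\sqrt{B^2+1/9}$. Then $A>4/3$ and $B^2=(A-2/3)(A-4/3)$. Choose $z\in[2/3,4/3]$ so that $q_j=\kappa z/A$ is a power of two. We obtain
$$C_\kappa(x)\le\frac A\kappa\left(\frac1z+\frac{9B^2}{8(A-z)}\right)\le\frac{9A^2}{8\kappa},$$
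because the expression in parentheses is convex in $z$ and equals $9A/8$ at both endpoints. By (\ref{gain}),
$$A\le1+B+\frac1{18M'}\le M+\frac u3,$$
as required.

For $a=1$, put $A\triangleq M+1/4$, and choose $z\in[\ln2,2\ln2]$ so that $q_j=\kappa z/A$ is a power of two. Then $A-z=M'+t>0$, where $t\triangleq5/4-z\in[-0.14,0.56]$. The induction hypothesis gives
$$C_\kappa(x)\le M\lg\frac M\kappa+\sigma M'+u'+\left[M\lg\frac AM-\lg z-M'\lg\left(1+\frac t{M'}\right)\right].$$
We have $M\ln(A/M)\le1/4$. Also $M'\ln(1+t/M')\ge t-1/(6M')$, using $\ln(1+y)\ge y-y^2/2$ for $y\ge0$ and $\ln(1+y)\ge y-y^2$ for $-1/2\le y\le0$. The bracket is therefore at most
$$(z-1)\lg e-\lg z+\frac{\lg e}{6M'} .$$
The function $(z-1)\lg e-\lg z$ is convex and equals $\sigma$ at both endpoints. The last term is less than $1/(4M')$, and so less than $u-u'$ by (\ref{gain}). This completes the induction.

For tightness when $a=2$, note that $(4^k-1)/3=\nu_{2k-2}$, and apply Theorem~\ref{tools}.4 and (\ref{env}). For $a=1$, write $m=2^kb$ with $b\in[1,2)$. The lengths found in the proof of Theorem~\ref{tools}.4 are again optimal in the limit, and they give redundancy $1/m+2-2/b-\lg b$. The function $2-2/b-\lg b$ attains its maximum $\sigma$ at the interior point $b=2\ln2$, which gives the last assertion.
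\end{IEEEproof}

Inequality (\ref{one}) implies Gallager's bound, and it can be well below even the tight bound given $p_1$. If $p_1=1/3$ and all other items are rare, it gives about $0.197$. A bound using $p_1$ alone cannot go below $2-\lg3\approx0.415$, the limiting redundancy of three equiprobable items and one vanishing item.

For $a=2$, inequality (\ref{two}) is stronger than every bound of the form (\ref{form}) as soon as $H_{1/2}(p)\ge2$. For the source $\hat p=(x,1-x-\epsilon,\epsilon)$, the first two items have Kraft sum at most $3/4$, which forces $\omega(x)\ge\lg(4/3)$ for every $x$. The right side of (\ref{two}) at entropy $2$ is already smaller, namely $\lg(169/128)$.

As a numerical example, take Benford's distribution, $p_i=\log_{10}(1+1/i)$ for $1\le i\le9$, with $a=2$. Its entropy is $H_{1/2}=3.026\ldots$, and its optimal length is $L_2^{\rm opt}=3.099\ldots$. From the entropy and $p_1$, \cite{Baer} obtains the interval $[3.051\ldots,3.863\ldots)$. From the entropy alone, (\ref{two}) gives $L_2^{\rm opt}<3.312$, which removes more than two thirds of that interval.

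\begin{thebibliography}{99}
\bibitem{Camp} L.~L. Campbell, ``A coding theorem and R\'enyi's entropy,'' \emph{Inf. Control}, vol.~8, pp.~423--429, 1965.
\bibitem{Gall} R.~G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~6, pp.~668--674, 1978.
\bibitem{Mans} D.~Manstetten, ``Tight bounds on the redundancy of Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~1, pp.~144--151, 1992.
\bibitem{CaDe} R.~M. Capocelli and A.~De~Santis, ``Minimum codeword length and redundancy of Huffman codes,'' in \emph{Eurocode '90}, Springer, 1991.
\bibitem{YeYe} C.~Ye and R.~W. Yeung, ``A simple upper bound on the redundancy of Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~7, pp.~2132--2138, 2002.
\bibitem{MPK} S.~Mohajer, P.~Pakzad, and A.~Kakhbod, ``Tight bounds on the redundancy of Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, pp.~6737--6746, 2012.
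\bibitem{BlMc} A.~C. Blumer and R.~J. McEliece, ``The R\'enyi redundancy of generalized Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, pp.~1242--1249, 1988.
\bibitem{Baer} M.~B. Baer, ``Improved redundancy bounds for exponential objectives,'' arXiv:1102.2641, 2011.
\bibitem{BaerJ} M.~B. Baer, ``Redundancy-related bounds for generalized Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011; arXiv:cs/0702059.
\bibitem{Humb} P.~A. Humblet, ``Generalization of Huffman coding to minimize the probability of buffer overflow,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~2, pp.~230--232, 1981.
\bibitem{ReCh} F.~Rezaei and C.~D. Charalambous, ``Robust coding for uncertain sources: A minimax approach,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005.
\bibitem{DrSz} M.~Drmota and W.~Szpankowski, ``Generalized Shannon code minimizes the maximal redundancy,'' CERIAS Tech. Rep. 2002-12, Purdue University.
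\end{thebibliography}

\end{document}
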